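# The Landauer Cost of Floating-point Linear Regression at Every Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—Training a model discards information about its data, and Landauer's principle puts a price in energy on that loss. D'Ambrosia, Daniels, DeWeese and Sahai estimated this price for one-parameter linear regression on floating-point registers. The known error bounds for their estimate are at least one bit per sample, the estimate diverges as the noise vanishes, and it ignores rounding inside the computation. Here we prove a formula for any number of parameters whose error per sample vanishes as the precision $p$ grows, uniformly up to infinite signal-to-noise ratio. The cost changes regime when this ratio is of order $4^p$, beyond which it depends on whether the true parameters are rational. For centered Gaussians we reduce the earlier smoothing bound of $1/2$ bit per coordinate to $3.65\times10^{-4}$, and show that $3.64\times10^{-4}$ is impossible. At fixed noise and sample size, we determine the total costs of finite-precision least squares and stochastic gradient descent to within $o(1)$ bits.

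## I. Introduction

A computer that trains a model and then clears its data registers must spend at least $k_BT\ln 2$ of work for each bit of entropy it removes [1], [2]. Evaluating this bound requires two discrete entropies: that of the stored data and that of the stored model.

D'Ambrosia et al. [3] studied a line through the origin, fitted to Gaussian data held in floating-point numbers of precision $p$. For $n$ samples, true slope $w$ and fitted slope $W$, their main result is the estimate
$$\frac{\Delta E_{min}}{k_BT\ln2}\approx n\Big(2\tilde H^0_s(p)-\tfrac12\log(1+\mathrm{SNR})\Big)-\Big(h(W)+p-1-\log\tfrac{|w|}{\sqrt2}\Big).\tag{1}$$
Here $\tilde H^0_s(p)=p+\frac12\log(2\pi e)+\frac{\gamma_e}{2\ln2}\approx p+2.46$, $\gamma_e$ is Euler's constant, $h$ is differential entropy, and $\log$ has base 2.

The supporting error bound [3, Thm. C.1] allows $m/2$ bits for a vector of $m$ numbers, and it controls only the smoothing of the bin sizes. The companion paper [4], building on Kostina [5], bounds a further error term by a sum over all bins, but keeps the $m/2$. The guaranteed accuracy of (1) is therefore no better than one bit per sample. In addition, (1) tends to $-\infty$ as the noise vanishes, and its output term describes a computation on unrounded data.

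This paper addresses all three issues, for any number of parameters. In Section III we first bound the total error for Gaussian vectors, with the optimal leading constant. The tools are a logarithmic Sobolev inequality [6], [7] and the Fourier method known from the study of leading digits and rounding [8], [9].

We then find the entropy of a data point at every signal-to-noise ratio. Marco and Neuhoff [10] treated a related limit, with a fixed uniform quantizer and correlation tending to one. Modeling rounding as added uniform noise is exact for dithered quantizers [11]. Magland [12] proposed it as an approximation for undithered uniform quantizers, leaving the error unquantified. We prove that this model is asymptotically exact for floating-point regression data when some parameter is irrational, and we find what replaces it otherwise.

Sections IV and V give the costs of least squares and stochastic gradient descent (SGD) when the output is computed from the stored numbers. Equidistribution of rounding errors is a classical idea [13], developed for linear maps on lattices in [14], [15]. We use a version that is conditional on the output, which lets us control the output's entropy.

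## II. Preliminaries

A data point is a pair $(X,Y)$ with $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $Y=w^TX+\sigma_\xi G$. Here $\Sigma$ is positive definite, $w\ne0$, $\sigma_\xi\ge0$, and $G$ is an independent standard normal. Let $\sigma_j^2=\Sigma_{jj}$ and $\sigma_y^2=\mathrm{Var}\,Y$. Let $R_x$ be the correlation matrix of $X$, and put $\mathrm{SNR}=w^T\Sigma w/\sigma_\xi^2$. The setting of [3] is $d=1$, $\sigma_\xi>0$.

For $n\ge d$ independent data points, the least-squares fit is
$$W=S^{-1}b,\qquad S=\sum_iX^{(i)}X^{(i)T},\qquad b=\sum_iX^{(i)}Y^{(i)}.\tag{2}$$
SGD starts from a constant $W_0$ and uses a fresh batch of $B\geq1$ points at each step:
$$W_{k+1}=W_k+\frac\eta B\sum_{(x,y)\in\text{batch}}x\,(y-x^TW_k),\qquad\eta>0.\tag{3}$$
These are the real-arithmetic values. We write $Q$ for coordinatewise floating-point rounding, $Z_{fp}=Q(Z)$, and $\hat W$ for the model a device actually stores.

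### A. Physical Implementation

We keep the accounting convention of [2], [3]. A cyclic device loads an input, saves an output and resets everything else. Its Landauer cost $\Delta E_{min}$ is $k_BT\ln2$ times the input entropy minus the output entropy. For a device that consumes $n$ data points,
$$\mathcal C\triangleq\frac{\Delta E_{min}}{k_BT\ln2}=nH(X_{fp},Y_{fp})-H(\hat W).\tag{4}$$

### B. Exact Linear Regression

We consider two devices.

- The *correctly rounded device* evaluates (2) exactly on the stored data and rounds the answer.
- The *rounded-arithmetic device* forms the entries of $S$ and $b$ from the stored data, rounding after every multiplication and addition, in any fixed order of summation. It outputs the rounded solution of the resulting linear system. For $d=1$, this is the usual formula with every operation rounded.

Either device returns a fixed value if its linear system is singular.

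### C. Stochastic Gradient Descent

The SGD device has $W_0$ built in. In each cycle it evaluates (3) on its current model and the stored batch, and rounds the result to obtain $\hat W_{k+1}$. The costs of $\tau$ cycles telescope, as in [3], to (4) with $n=\tau B$ and $\hat W=\hat W_\tau$.

## III. The Entropy of Floating-point Numbers

### A. The Structure of a Floating-point Number

We use the format of [3], with $p\ge2$ and $E\ge2$ exponent bits. The representable values are $\pm M2^{e+1-p}$, for integers $2^{p-1}\le M<2^p$ and $1-e_{\max}\le e\le e_{\max}=2^{E-1}$. The map $Q$ rounds to the nearest one, with ties away from zero and $Q(0)>0$. The map $Q_\infty$ does the same with an unbounded exponent.

Put $u=2^{-p}$. A *binade* is an interval $\pm(2^e,2^{e+1})$. The spacing in the binade of $x$ is $\delta(x)=2^{\lfloor\log|x|\rfloor+1-p}$. Let $\Delta(x)$ be the width of the $Q_\infty$-bin of $x$. It equals $\delta(x)$ except on the bins $\pm2^e[1-u/2,\,1+u]$, and
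$$u|x|\le\delta(x)\le2u|x|,\qquad u|x|\le\Delta(x)\le2u|x|.\tag{5}$$

All asymptotic statements concern formats with
$$E\le p\le2^{E-1},\tag{6}$$
which holds for bfloat16 and for half, single and double precision. Fix any $\sigma_0>0$ and assume in these statements that $\sigma_\xi\le\sigma_0$. Constants $C$ and $O(\cdot)$ may depend on $d,\Sigma,w,\sigma_0$, but not on $p,E,n,\sigma_\xi$. The notation $o(1)$ refers to $p\to\infty$ with the regression problem fixed.

### B. Sharp Error Bounds for Gaussian Vectors

With $\{\cdot\}$ denoting fractional part, define
$$\Psi(\sigma)=\mathbb E\{\log|\sigma G|\}-\tfrac12,\qquad\varepsilon_E(Z)=\sum_j\mathbb E\big[(p+L_j)\mathbb 1_{L_j\ge e_{\max}-2}\big],\quad L_j=\big|\log|Z_j|\big|.$$
The term $\varepsilon_E$ accounts for overflow and underflow. For a centered Gaussian coordinate with standard deviation $\sigma$, we have $P(L_j\ge t)\le0.8(\sigma+\sigma^{-1})2^{-t}$. Its contribution is therefore $O((\sigma+\sigma^{-1})pu)$ under (6). In single precision it is below $10^{-17}$ when $2^{-60}\le\sigma\le2^{60}$.

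Let $Z\in\mathbb R^m$ be a centered Gaussian vector with standard deviations $s_j$ and nonsingular correlation matrix $R$. Theorem B.3 gives
$$\begin{gathered}H(Z_{fp})=m\tilde H_s^0(p)+\tfrac12\log\det R+\sum_j\Psi(s_j)+\varrho,\\-\varepsilon_E(Z)\le\varrho\le0.18\,mu+0.3\,u^2(\operatorname{tr}R^{-1}+2m),\end{gathered}\tag{7}$$
where
$$3.64\times10^{-4}<\max_\sigma|\Psi(\sigma)|<3.65\times10^{-4}.\tag{8}$$
The first two terms of (7) are the approximation of [3], [4]. For these vectors, $m\max|\Psi|$ thus replaces $m/2$. Choosing every $s_j$ at a maximizer and letting $p\to\infty$ shows that this constant is optimal.

For $Z=(X,Y)$ with $\sigma_\xi>0$, the main terms of (7) are
$$\mathcal H_p=(d+1)\tilde H_s^0(p)+\tfrac12\log\det R_x-\tfrac12\log(1+\mathrm{SNR})+\sum_j\Psi(\sigma_j)+\Psi(\sigma_y),\tag{9}$$
and $\operatorname{tr}R^{-1}=\operatorname{tr}R_x^{-1}+1+\mathrm{SNR}+\sum_jw_j^2\sigma_j^2/\sigma_\xi^2$.

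For example, take $d=1$, single precision, $\mathrm{SNR}\le10^6$, and standard deviations in the range above. Then (9) is within $2.4\times10^{-8}$ bits of the true entropy. The per-sample term of (1) is within $7.4\times10^{-4}$ bits.

### C. The Entropy of a Data Point at Every Signal-to-Noise Ratio

When the noise is smaller than a bin, the uncertainty in $Y_{fp}$ given $X_{fp}$ comes mainly from the discarded digits of $X$. In units of the label's spacing, the two sources of uncertainty have sizes
$$r_j(x,y)=\frac{w_j\delta(x_j)}{\delta(y)},\qquad s(y)=\frac{\sigma_\xi}{\delta(y)}.$$
Let $U_0,\dots,U_d$ be uniform on $[-\frac12,\frac12]$, independent of each other and of $G$. Put $U=(U_1,\dots,U_d)$, and let $\lfloor\cdot\rceil$ round to the nearest integer. For deterministic $r$ and $s$, define
$$\phi_{r,s}(\theta)=H\big(\lfloor\theta+r^TU+sG\rceil\big),\qquad\Phi(r,s)=\int_{\mathcal G(r)}\phi_{r,s}(\theta)\,d\theta.\tag{10}$$
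Here $\mathcal G(r)$ is the closed subgroup of $\mathbb R/\mathbb Z$ generated by $r_1,\dots,r_d$, with its uniform probability measure. Set
$$\mathcal H_p^*=d\tilde H_s^0(p)+\tfrac12\log\det R_x+\sum_j\Psi(\sigma_j)+\mathbb E\,\Phi\big(r(X,Y),s(Y)\big).\tag{11}$$
Our central result, Theorem C.2, is that
$$\boxed{\ \sup_{0\le\sigma_\xi\le\sigma_0}\big|H(X_{fp},Y_{fp})-\mathcal H_p^*\big|\le C\epsilon_p,\qquad\epsilon_p=p^42^{-p/2}+\frac{(1+\log q_p)^2}{q_p}.\ }\tag{12}$$
If $w\in\mathbb Q^d$, the last term is omitted. Otherwise, fix an irrational coordinate of $w$, and let $q_p$ be the largest denominator not exceeding $2^{p/2}$ among its continued-fraction convergents. Thus $\epsilon_p\to0$ for every $w$. For almost every $w$, $\epsilon_p=2^{-p/2+o(p)}$, since almost every real number has irrationality exponent 2.

For rational $w$, $\Phi$ is a finite average. For every other $w$, $\mathcal G(r)$ is the whole circle, and
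$$\Phi(r,s)=h(U_0+r^TU+sG).\tag{13}$$

Corollary C.2.1 draws two conclusions. First, (9) has vanishing error exactly when $\mathrm{SNR}/4^p\to0$. This agrees with the numerical observation in [3, Fig. 2c] that $\mathrm{SNR}=10^4\approx4^{6.6}$ requires $p\ge7$.

Second, the noiseless limit is explicit. Let $d=1$, $\sigma_\xi=0$, and let $w$ be irrational. With $t=\{\log|w|\}$ and $\alpha=P(\{\log|X|\}\ge1-t)$,
$$H(Y_{fp}\mid X_{fp})\to(1-\alpha)\big(t+2^{-t-1}\log e\big)+\alpha\,2^{t-2}\log e,\qquad|\alpha-t|\le0.0023.\tag{14}$$
A noiseless data point therefore holds about $p+3.22$ bits when $w=\sqrt2$, against $p+2.46$ bits when $w=1$. The limit is discontinuous in $w$: it is zero at $w=1$, but tends to $\frac12\log e\approx0.72$ along irrational $w\to1$.

## IV. Landauer Cost of Exact Linear Regression

Rounding the data perturbs the fitted model on the scale of one bin. A perturbation of this size could in principle change the output entropy by a constant number of bits. Theorem D.4 shows that the change vanishes. For fixed $\sigma_\xi>0$ and $n\ge d$, both devices of Section II-B have cost
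$$\boxed{\ \mathcal C^{Ex}=n\mathcal H_p-d(p-1)-h(W)+\sum_{j=1}^d\mathbb E\big\lfloor\log|W_j|\big\rfloor+o(1).\ }\tag{15}$$
With $\nu=n-d+1$ and $\psi$ the digamma function, Lemma E.1 gives
$$h(W)=\log\frac{\pi^{d/2}\sigma_\xi^d\,\Gamma(\frac\nu2)}{\sqrt{\det\Sigma}\;\Gamma(\frac{n+1}2)}+\frac{n+1}2\Big(\psi\big(\tfrac{n+1}2\big)-\psi\big(\tfrac\nu2\big)\Big)\log e.\tag{16}$$
For $d=1$ this identifies the limiting error of (1). The true cost minus the estimate converges to
$$n\big(\Psi(\sigma_1)+\Psi(\sigma_y)\big)+\mathbb E\lfloor\log|W|\rfloor-\log(|w|/\sqrt2).$$

When the noise is very small or the dataset very large, the fitted model concentrates on a few bins. Theorem E.2 covers these regimes. If no coordinate of $w$ is zero, the correctly rounded device satisfies
$$\boxed{\ \mathcal C^{Ex}=n\mathcal H_p^*-d\log\max\Big(1,\frac{2^p\sigma_\xi}{\sqrt n}\Big)+O(1+n\epsilon_p),\ }\tag{17}$$
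uniformly over $n\ge d$, $0\le\sigma_\xi\le\sigma_0$ and all formats satisfying (6).

## V. Landauer Cost of Linear Regression via Stochastic Gradient Descent

The analysis in [3] replaces SGD by an Ornstein–Uhlenbeck process. Theorem D.4 applies to the discrete iteration itself, with the model rounded at every step. For fixed $\sigma_\xi>0$, $\eta$, $B$, $W_0$ and $\tau\ge1$,
$$\mathcal C^{SGD}=\tau B\,\mathcal H_p-d(p-1)-h(W_\tau)+\sum_{j=1}^d\mathbb E\big\lfloor\log|W_{\tau,j}|\big\rfloor+o(1).\tag{18}$$
The two terms involving $W_\tau$ are finite and do not depend on the format. No small step size, large batch or convergence is assumed.

Since the output occupies $d(p+E)$ bits, (4) and (12) also give
$$\Big|\frac{\mathcal C^{SGD}}{\tau B}-\mathcal H_p^*\Big|\le C\epsilon_p+\frac{d(p+E)}{\tau B},\tag{19}$$
uniformly in $0\le\sigma_\xi\le\sigma_0$ and in all the SGD parameters.

## VI. Discussion

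The estimate of [3] is far more accurate per sample than its error bounds suggested. However, its prediction that cleaner data are cheaper holds only up to $\mathrm{SNR}\asymp4^p$. Beyond that point the label carries $O(1)$ bits given the features, and their number depends on the arithmetic of $w$. In energy-aware scaling laws such as those of [3], $\mathcal H_p^*$ is the per-sample cost that remains valid across this transition.

Some questions remain open. The $o(1)$ terms in (15) and (18) have no stated rate, and we have no closed form for $h(W_\tau)$. For $d>1$, the final linear solve is treated as one correctly rounded operation. The constant in (12) depends on the fixed $d$, $\Sigma$ and $w$, whereas (7) is fully explicit.

## References

[1] R. Landauer, "Irreversibility and heat generation in the computing process," *IBM J. Res. Dev.*, vol. 5, 1961.

[2] D. H. Wolpert, "The stochastic thermodynamics of computation," *J. Phys. A*, vol. 52, 193001, 2019.

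[3] S. H. D'Ambrosia, S. M. Daniels, M. R. DeWeese, and A. Sahai, "The thermodynamic costs of simple linear regression," arXiv:2605.19195, 2026.

[4] S. M. Daniels, S. H. D'Ambrosia, M. R. DeWeese, and A. Sahai, "The entropy of floating-point numbers," arXiv:2605.11546, 2026.

[5] V. Kostina, "Data compression with low distortion and finite blocklength," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] F. B. Weissler, "Logarithmic Sobolev inequalities and hypercontractive estimates on the circle," *J. Funct. Anal.*, vol. 37, 1980.

[7] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014, ch. 5.

[8] R. S. Pinkham, "On the distribution of first significant digits," *Ann. Math. Statist.*, vol. 32, 1961.

[9] S. Janson, "Rounding of continuous random variables and oscillatory asymptotics," *Ann. Probab.*, vol. 34, 2006.

[10] D. Marco and D. L. Neuhoff, "Entropy of highly correlated quantized data," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

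[11] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[12] J. Magland, "Computing the entropy rate of a quantized stationary Gaussian process," arXiv:2609.18784, 2026.

[13] J. W. Tukey, "On the distribution of the fractional part of a statistical variable," *Mat. Sbornik*, vol. 4(46), 1938.

[14] I. G. Vladimirov, "Quantized linear systems on integer lattices: a frequency-based approach," arXiv:1501.04237, 2015.

[15] P.-A. Guihéneuf, "Spatial discretizations of generic dynamical systems," arXiv:1603.06480, 2016.

[16] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.

[17] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

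## Appendix A: Summary Table

| Quantity | In [3], [4] | Here |
|---|---|---|
| Smoothing error, $m$ centered Gaussians | At most $m/2$, plus range terms | Optimal leading constant, below $3.65\times10^{-4}\,m$ (Thm. B.3) |
| Data entropy at high SNR | Approximation diverges | Uniformly vanishing error (Thm. C.2) |
| Effect of rounding on the output | Assumed negligible | Proved $o(1)$ at fixed noise and sample size (Thm. D.4) |
| Least-squares output entropy, large $n$ | Approximation diverges | Uniform $O(1)$ error (Thm. E.2) |
| Number of regression parameters | One | Any fixed $d$ |

## Appendix B: The Entropy of Gaussian Floating-point Vectors

**Lemma B.1 (Discrete and differential entropy).** *Let $Z$ have a positive $C^1$ density $f$ on $\mathbb R^m$. Partition $\mathbb R^m$, up to a null set, into bounded boxes. Let $[Z]$ be the box containing $Z$, with side lengths $\ell_j(Z)$. If $h(Z)$ and all $\mathbb E\log\ell_j(Z)$ are finite, then*
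$$0\le H([Z])-h(Z)+\sum_j\mathbb E\log\ell_j(Z)\le\frac{\log e}{2\pi^2}\sum_j\mathbb E\big[\ell_j(Z)^2(\partial_j\ln f(Z))^2\big].$$

*Proof.* As in [3], [5], the middle expression is the average over boxes of the relative entropy of the conditional law of $Z$ from the uniform law. The uniform probability measure $\mu$ on an interval of length $\ell$ satisfies, in nats,
$$\mathrm{Ent}_\mu(g^2)\le\frac{2\ell^2}{\pi^2}\int(g')^2\,d\mu,$$
and this inequality tensorizes over products [6], [7]. Apply it on each box with $g^2$ the conditional density with respect to $\mu$. Then use $(\partial_jg)^2=\frac14g^2(\partial_j\ln f)^2$ and average. ∎

**Lemma B.2 (Clipping).** *For any random vector with almost surely nonzero coordinates, $H(Q(Z))\le H(Q_\infty(Z))\le H(Q(Z))+\varepsilon_E(Z)$.*

*Proof.* $Q(Z)$ is a function of $Q_\infty(Z)$, so the difference is between $0$ and $\sum_jH(Q_\infty(Z_j)\mid Q(Z_j))$. The two roundings of $Z_j$ agree unless $Q(Z_j)$ has the smallest or largest magnitude. In that case $L_j\ge e_{\max}-2$, and the two exponents differ by some $k\le L_j$ in a known direction. Then $Q_\infty(Z_j)$ has a prefix code using $p-1$ mantissa bits and $k+1$ further bits. ∎

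Under (6) we have $p\le e_{\max}$, and hence
$$\varepsilon_E(Z)\le\sum_j\mathbb E\big[(2L_j+2)\mathbb 1_{L_j\ge p-2}\big].\tag{20}$$
Since $2\log e/\pi^2<0.3$, the two lemmas and (5) give, for any format and any $Z$ as in Lemma B.1,
$$-\varepsilon_E(Z)\le H(Z_{fp})-h(Z)+\sum_j\mathbb E\log\Delta(Z_j)\le0.3\,u^2\sum_j\mathbb E\big(Z_j\partial_j\ln f(Z)\big)^2.\tag{21}$$

**Theorem B.3 (Centered Gaussian vectors).** *Equation (7) holds for every nondegenerate centered Gaussian vector and all $p,E\ge2$. The function $\Psi$ satisfies (8).*

*Proof.* The variables $Z_j$ and $-\partial_j\ln f(Z)$ are jointly Gaussian with covariance 1. The product of their variances is $(R^{-1})_{jj}$. So the last sum in (21) equals $\operatorname{tr}R^{-1}+2m$.

Using $\mathbb E\ln|G|=-(\gamma_e+\ln2)/2$, we have
$$h(\sigma G)-\mathbb E\log\delta(\sigma G)=\tilde H_s^0(p)+\Psi(\sigma).\tag{22}$$
Also $h(Z)=\sum_jh(Z_j)+\frac12\log\det R$. It remains to prove (8), and to show that $\kappa_j=\mathbb E\log(\delta(Z_j)/\Delta(Z_j))$ lies in $[0,0.18u]$.

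The law of $\{\log|\sigma G|\}$ has Fourier coefficients
$$c_k=\mathbb E|\sigma G|^{2\pi ik/\ln2}=\frac{(\sqrt2\sigma)^{2\pi ik/\ln2}}{\sqrt\pi}\,\Gamma\Big(\frac12+\frac{\pi ik}{\ln2}\Big),\qquad|c_k|=\cosh\Big(\frac{\pi^2k}{\ln2}\Big)^{-1/2}.$$
Thus $1.1444\times10^{-3}<|c_1|<1.1445\times10^{-3}$ and $\sum_{k\ge2}|c_k|<10^{-6}$. In particular, the density of this law is within $0.0023$ of 1. Parseval's identity gives
$$\Psi(\sigma)=-\sum_{k\ge1}\frac{\operatorname{Im}c_k}{\pi k}.$$
The argument of $c_1$ takes every value as $\sigma$ doubles, which proves (8).

The ratio $\delta/\Delta$ is $4/3$ for magnitudes in $2^e(1,1+u)$, is $2/3$ for magnitudes in $2^e(1-u/2,1)$, and is 1 almost everywhere else. Hence
$$\kappa_j=a\log\tfrac43\,\log(1+u)+a'\log\tfrac32\,\log(1-u/2)$$
for some $a,a'\in[0.9977,1.0023]$. The inequality $\ln(1+x)\le x$ gives $\kappa_j\le0.18u$. The smallest value occurs at $a=0.9977$, $a'=1.0023$. That expression is concave in $u$, zero at $u=0$ and positive at $u=1/4$, so $\kappa_j\ge0$. ∎

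## Appendix C: The Entropy of a Data Point at Every Noise Level

Let $h_b$ be the binary entropy function. Since $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<4$, every integer-valued $K$ satisfies
$$H(K)\le2+2\,\mathbb E\log(1+|K|).\tag{23}$$

**Lemma C.1 (Properties of $\phi$).** *For $r\ne0$, the function $\phi=\phi_{r,s}$ has period 1 and the following properties.*

*(a) $0\le\phi\le C+2\log(1+\|r\|_1+s)$.*

*(b) If $s>0$, then $\frac12\log\big(1+\frac{\|r\|^2}{2\pi es^2}\big)\le\phi-\log(\sqrt{2\pi e}\,s)\le\frac{1+\|r\|^2}{s^2}$.*

*(c) If $\|r\|_1\ge\frac12$, then $|\phi(\theta+t)-\phi(\theta)|\le\omega(|t|)$, where $\omega(t)=h_b(\min\{(2d+1)t,\frac12\})\le1$.*

*(d) $\int_0^1\phi(\theta)\,d\theta=h(U_0+r^TU+sG)$.*

*Proof.* Put $V=r^TU+sG$. Part (a) follows from (23) and Jensen's inequality, taking $\theta\in[0,1]$.

For (b), the Fisher information of $V$ is at most $s^{-2}$, because convolution does not increase it. Lemma B.1 gives $0\le\phi-h(V)\le\log e/(2\pi^2s^2)$. The entropy power inequality and the Gaussian maximum-entropy bound give
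$$2\pi es^2+\|r\|^2\le2^{2h(V)}\le2\pi e\big(s^2+\|r\|^2/12\big).$$
Together these imply (b).

For (c), it suffices to take $0\le t\le1$. The difference $\lfloor\theta+t+V\rceil-\lfloor\theta+V\rceil$ is 0 or 1. It is 1 when $V$ lies in a 1-periodic set of density $t$. Some $r_jU_j$ is uniform on an interval of length $\ell\ge1/(2d)$. Conditioning on the other summands bounds the probability by $t\lceil\ell\rceil/\ell\le(2d+1)t$. The entropies of two integer variables differ by at most the entropy of their difference, which proves (c).

Part (d) is the dither identity [11]. The probability that $\lfloor\theta+V\rceil=k$ is the density of $U_0+V$ at $k-\theta$. Summing over $k$ and integrating over $\theta$ gives the claim, and hence (13). ∎

For $\sigma_\xi>0$, (22) shows that $\mathcal H_p^*-\mathcal H_p=\mathbb E[\Phi-\log(\sqrt{2\pi e}\,s(Y))]$. By part (b) and (5),
$$\frac12\mathbb E\log\Big(1+\frac{u^2\sum_jw_j^2X_j^2}{2\pi e\,\sigma_\xi^2}\Big)\le\mathcal H_p^*-\mathcal H_p\le\frac{Cu^2}{\sigma_\xi^2}.\tag{24}$$

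**Theorem C.2 (Uniformity in the noise).** *For every positive definite $\Sigma$, every $w\ne0$ and every $\sigma_0>0$, there is a constant $C$ such that (12) holds for all formats satisfying (6).*

*Proof.* Put $L=\log(1+(1+\|X\|)/|Y|)$. The variance of $Y$ is bounded below, so Lemma C.1(a) gives
$$0\le\Phi(r(X,Y),s(Y))\le C+2p+2L,\qquad P(L>t)\le C2^{-t/2}.\tag{25}$$
The left side of (12) is therefore finite for each format, and we may assume $p$ is large.

*a) Large noise.* If $\sigma_\xi\ge u^{1/2}$, Theorem B.3 gives $H(X_{fp},Y_{fp})=\mathcal H_p+O(pu)$, and (24) finishes the proof.

From now on let $\sigma_\xi<u^{1/2}$. Theorem B.3 applied to $X$ accounts for all terms of (11) except the last, with error $O(pu)$. We must show that $H(Y_{fp}\mid X_{fp})=\mathbb E\Phi+O(\epsilon_p)$.

*b) Regular cells.* Let $\beta=p^2u^{1/2}$ and $\mathcal P=\{0\}\cup\{\pm2^e:e\in\mathbb Z\}$. Call a representable vector $x$ *regular* if $\|x\|\le p$ and each of $x_1,\dots,x_d,w^Tx$ is at distance at least $\beta$ from $\mathcal P$.

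The $2\beta$-neighborhood of $\mathcal P$ meets $[-Cp,Cp]$ in a set of measure $O(p\beta)$. The variables $X_j$ and $w^TX$ have bounded densities, and rounding moves $X$ by $O(pu)$ when $\|X\|\le p$. So $X_{fp}$ is regular with probability $1-O(p\beta)$.

Write $P(x)=P(X_{fp}=x)$. When $w^Tx\neq0$, let $\phi_x$ and $\Phi_x$ be the quantities (10) at $r=r(x,w^Tx)$ and $s=s(w^Tx)$. Put
$$\theta(x)=\frac{w^Tx}{\delta(w^Tx)}=\sum_jr_j\frac{x_j}{\delta(x_j)}.$$
Each $x_j/\delta(x_j)$ is an integer, so $\theta(x)\in\mathcal G(r)$ modulo 1. By (5), $\|r\|_1\ge\frac12$. For regular $x$ we also have $1+\|r\|_1+s\le u^{-2}$, so $\Phi_x=O(p)$.

*c) The entropy on a regular cell.* The cell of a regular $x$ is the box centered at $x$ with sides $\delta(x_j)$. The log-density of $X$ varies by $O(p^2u)$ on it. Given $X_{fp}=x$, we can therefore couple $X$ with $U$, independently of $G$, so that
$$X_j=x_j+\delta(x_j)U_j\ \text{ for all }j,\qquad|G|\le p,$$
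except on a failure event of probability $\epsilon=O(p^2u)$.

Off that event, $|Y-w^Tx|\le Cpu+pu^{1/2}<\beta$. So $Y$ lies in the binade of $w^Tx$, which is inside the exponent range by (6). It follows that $Y_{fp}=\delta(w^Tx)K$, where $K=\lfloor\theta(x)+r^TU+sG\rceil$.

Conditioning on the failure indicator lowers each entropy by at most $h_b(\epsilon)$. Given failure, $Y_{fp}$ has entropy at most $p+E\le2p$. By (23) applied to $K-\lfloor\theta(x)\rceil$, $K$ has entropy at most $2+2\log(1+u^{-2}/\epsilon)$ given failure. Hence $H(Y_{fp}\mid X_{fp}=x)=\phi_x(\theta(x))+O(p^3u)$. On irregular cells the conditional entropy is at most $2p$, so
$$H(Y_{fp}\mid X_{fp})=\sum_{x\text{ regular}}P(x)\phi_x(\theta(x))+O(p^2\beta).\tag{26}$$

If $X_{fp}=x$ is regular and $|G|\le p$, the same binade comparison gives $\Phi(r(X,Y),s(Y))=\Phi_x$. The complementary event has probability $O(p\beta)$. Using (25) there, and splitting at $L=2p$, gives
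$$\mathbb E\Phi=\sum_{x\text{ regular}}P(x)\Phi_x+O(p^2\beta).\tag{27}$$

*d) Shifting the cells.* Put $g(x)=\phi_x(\theta(x))-\Phi_x$. Lemma C.1(c) gives $|g|\le1$. Call $(\delta(x_1),\dots,\delta(x_d),\delta(w^Tx))$ the *pattern* of $x$. For each pattern, choose $k\in\mathbb Z^d$ with
$$|k_j|\,\delta(x_j)\le u^{-1/2}\max\{\delta(x_j),\delta(w^Tx)\},\tag{28}$$
and set $x_j^+=x_j+k_j\delta(x_j)$.

For regular $x$, the displacement is $O(pu^{1/2})=O(\beta/p)$. So $x^+$ is representable and has the same pattern, and its cell is a translate of the cell of $x$. It follows that $x\mapsto x^+$ is injective on regular vectors, and
$$P(x^+)=(1+O(\beta))P(x),\qquad\theta(x^+)=\theta(x)+r^Tk.$$
The regular vectors and their images both carry probability $1-O(p\beta)$. Therefore
$$\sum_{x\text{ regular}}P(x)g(x)=\sum_{x\text{ regular}}P(x)\big[\phi_x(\theta(x)+r^Tk)-\Phi_x\big]+O(p\beta).\tag{29}$$
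The error is uniform in the choice of $k$, so we may average over random choices.

*e) Rational parameters.* Let $q$ be a common denominator of $w$. For large $p$ we have $q\le u^{-1/2}$. The order of $r_j$ in $\mathbb R/\mathbb Z$ divides $N_j=q\max\{1,\delta(w^Tx)/\delta(x_j)\}$. Take the $k_j$ independent and uniform on $\{0,\dots,N_j-1\}$. Then (28) holds and $r^Tk$ is uniform on $\mathcal G(r)$. Since $\theta(x)\in\mathcal G(r)$, the bracket in (29) has mean zero.

*f) An irrational parameter.* Say $w_1$ is irrational. Let $a/q$ be its convergent with $q=q_p$, so that $\gcd(a,q)=1$ and $|w_1-a/q|\le q^{-2}$. Take $l$ uniform on $\{0,\dots,q-1\}$. Put $k_1=l\max\{1,\delta(w^Tx)/\delta(x_1)\}$ and $k_j=0$ for $j>1$. Then (28) holds, and
$$r^Tk=l\,2^iw_1,\qquad\text{where }2^i=\max\{1,\delta(x_1)/\delta(w^Tx)\}.$$
This is within $2^i/q$ of $l2^ia/q$, which is uniform on a cyclic subgroup of order at least $q/2^i$. So $r^Tk$ can be coupled within distance $2^{i+1}/q$ of a uniform point on the circle. By Lemma C.1(c), the mean of the bracket in (29) is at most
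$$\omega(2^{i+1}/q)\le\min\{1,\,C2^i(1+\log q)/q\}$$
in absolute value.

Write $X_1$ as a multiple of $w^TX$ plus an independent Gaussian. This shows that $P(|X_1|>t|w^TX|)\le C/t$. By (5), the regular vectors with a given $i$ therefore carry probability at most $C2^{-i}$. Summing over $i\ge0$ gives $O((1+\log q)^2/q)$.

In both cases, (26), (27) and (29) prove the theorem, because $p^2\beta=p^42^{-p/2}$. ∎

**Corollary C.2.1 (Threshold and noiseless limit).** *Let $p\to\infty$, with $\sigma_\xi\in(0,\sigma_0]$ allowed to depend on $p$. Then $H(X_{fp},Y_{fp})-\mathcal H_p\to0$ if and only if $\mathrm{SNR}/4^p\to0$. For $d=1$, $\sigma_\xi=0$ and irrational $w$, (14) holds.*

*Proof.* The first claim follows from (12) and (24). For the second, $|r|=2^{t-1}$ when $\{\log|X|\}\ge1-t$, and $|r|=2^t$ otherwise. The density of $U_0+rU_1$ is a trapezoid. Its entropy is $\frac{|r|}2\log e$ for $|r|\le1$, and $\log|r|+\frac{\log e}{2|r|}$ for $|r|\ge1$. Substitute these values in (13). The bound on $\alpha$ follows from the density bound in the proof of Theorem B.3. ∎

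## Appendix D: The Entropy of the Computed Model

The first lemma adapts Rényi's high-resolution limit [16] to floating point. The next two compare a computed output with a rounded ideal output.

**Lemma D.1 (A fixed density).** *If $W\in\mathbb R^d$ has a density, and $h(W)$ and all $\mathbb E|\log|W_j||$ are finite, then*
$$H(Q(W))=d(p-1)+h(W)-\sum_j\mathbb E\lfloor\log|W_j|\rfloor+o(1).$$

*Proof.* Let $W'$ have density $\gamma(x)=\prod_j\frac12(1+|x_j|)^{-2}$. By (5), $\log\gamma$ varies by $O(u)$ on each cell. So
$$D(Q_\infty(W)\,\|\,Q_\infty(W'))=-H(Q_\infty(W))-\mathbb E\log\gamma(W)-\sum_j\mathbb E\log\Delta(W_j)+O(u).$$
By data processing and weak lower semicontinuity of relative entropy, the left side tends to $D(W\|W')=-h(W)-\mathbb E\log\gamma(W)$. Bounded convergence lets us replace $\Delta$ by $\delta$. Lemma B.2 and (20) let us replace $Q_\infty$ by $Q$. ∎

**Lemma D.2 (From total variation to entropy).** *Let $W$ have almost surely nonzero coordinates. Suppose a random variable $\Lambda\ge1$ satisfies*
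$$|W^{[p]}_j-W_j|\le\tfrac12\Lambda u|W_j|\quad\text{for all }j,\text{ whenever }\Lambda u\le1.\tag{30}$$

*(a) Then $|H(Q(W^{[p]}))-H(Q(W))|\le d(6+4\,\mathbb E\log\Lambda)$.*

*(b) Suppose also that $W$ has a density, that $W$ and $\Lambda$ do not depend on $p$, and that $\mathbb E\log\Lambda<\infty$. If $d_{TV}(Q(W^{[p]}),Q(W))\to0$, then the entropy difference tends to zero.*

*Proof.* Number the representable values in increasing order. Let $A,A'\in\mathbb Z^d$ be the indices of $Q(W)$ and $Q(W^{[p]})$, and put $J=A'-A$. If $\Lambda u\le1$, every bin between $W_j$ and $W^{[p]}_j$ has width at least $u|W_j|/2$, so $|J_j|\le1+\Lambda$. Otherwise $|J_j|\le2^{p+E}\le u^{-2}<\Lambda^2$. Thus $\|J\|_\infty\le2\Lambda^2$ always. Part (a) follows from $|H(A')-H(A)|\le H(J)$ and (23).

For (b), fix $k\in\mathbb Z^d$. We claim that $\|P_A-P_A(\cdot-k)\|_1\to0$. Suppose first that the density of $W$ is continuous, with compact support avoiding the hyperplanes $x_j\in\mathcal P$. Shifting an index by $k$ then translates each relevant cell by a distance tending to zero, and uniform continuity gives the claim. The general case follows by $L^1$ approximation. Hence
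$$D_k\triangleq\|P_{A'}-P_A(\cdot-k)\|_1\to0.$$

Let $I=\log(P_A(A)/P_{A'}(A'))$, whose mean is $H(A')-H(A)$. For $t>0$, the set $\{a:P_A(a-k)>2^tP_{A'}(a)\}$ has $P_{A'}$-mass at most $D_k/(2^t-1)$. The symmetric bound handles $I<-t$. So for every $\rho>0$,
$$P(|I|>t)\le P(2\Lambda^2>\rho)+\frac2{2^t-1}\sum_{\|k\|_\infty\le\rho}D_k.$$
Letting $p\to\infty$ and then $\rho\to\infty$ shows that $I\to0$ in probability. Taking $\rho=2^{t/(2d)}$ and using $D_k\le2$ gives a bound that is independent of $p$ and integrable over $t\ge1$. Therefore $\mathbb E|I|\to0$. ∎

**Lemma D.3 (Conditional equidistribution).** *Let $Z$ have a density, and let $W\in\mathbb R^d$ and $v\in\mathbb R^N$ be functions of $Z$. Assume that $(W,k^Tv)$ has a density for every nonzero $k\in\mathbb Z^N$. For $M>0$, put $\Theta_p=v/u\bmod M$.*

*(a) The pair $(Z,\Theta_p)$ converges in law to $(Z,\Theta)$, where $\Theta$ is uniform on $(\mathbb R/M\mathbb Z)^N$ and independent of $Z$.*

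*(b) Suppose that for every $\epsilon>0$ there are $M$ and an almost everywhere continuous function $\mathcal E$ with*
$$\limsup_{p\to\infty}P\big(\|W^{[p]}-W-u\,\mathcal E(Z,\Theta_p)\|>\epsilon u\big)\le\epsilon.\tag{31}$$
*Then $d_{TV}(Q(W^{[p]}),Q(W))\to0$.*

*Proof.* Fix a Borel set $\mathcal A$ and $k\ne0$. On the event $Z\in\mathcal A$, the pair $(W,k^Tv)$ has a subprobability density $g$. By the Riemann–Lebesgue lemma and dominated convergence,
$$\sup_{\mathcal S}\Big|\mathbb E\big[e^{2\pi ik^T\Theta_p/M}\mathbb 1_{Z\in\mathcal A,\,W\in\mathcal S}\big]\Big|\le\int\Big|\int g(x,t)e^{2\pi it/(uM)}dt\Big|\,dx\to0,$$
where $\mathcal S$ ranges over Borel sets. Now sandwich the indicator of a box $\mathcal B$ in the torus between trigonometric polynomials. This gives
$$\sup_{\mathcal S}\big|P(Z\in\mathcal A,\Theta_p\in\mathcal B,W\in\mathcal S)-P(\Theta\in\mathcal B)P(Z\in\mathcal A,W\in\mathcal S)\big|\to0,\tag{32}$$
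which implies (a).

For (b), fix $\epsilon$. By almost everywhere continuity, there is a finite partition into products $\mathcal A_i\times\mathcal B_i$ such that the parts on which $\mathcal E$ oscillates by more than $\epsilon$ have total $(Z,\Theta)$-probability at most $\epsilon$. Choose a value $c_i$ of $\mathcal E$ on each part, and put $W'=W+uc_i$ when $(Z,\Theta_p)$ lies in part $i$. By (31) and (32),
$$\limsup_pP(\|W^{[p]}-W'\|>2\epsilon u)\le2\epsilon.$$
By (32) and continuity of translation in $L^1$, uniformly in $\mathcal S$,
$$P(W'\in\mathcal S)=\sum_iP(\Theta\in\mathcal B_i)P(Z\in\mathcal A_i,\,W\in\mathcal S-uc_i)+o(1)=P(W\in\mathcal S)+o(1).$$
So $d_{TV}(W',W)\to0$.

In each binade, the bin boundaries form an arithmetic progression with step $\delta\to0$. Since $W_j$ has a density, (5) shows that its probability of lying within $2\epsilon u$ of a boundary has limit superior at most $\mathbb E\min(1,4\epsilon/|W_j|)$. The same then holds for $W_j'$. Consequently
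$$\limsup_pd_{TV}(Q(W^{[p]}),Q(W))\le2\epsilon+\sum_j\mathbb E\min(1,4\epsilon/|W_j|).$$
Let $\epsilon\to0$. ∎

**Theorem D.4 (Finite-precision outputs).** *Fix $\sigma_\xi>0$. For both least-squares devices and every fixed $n\ge d$, we have $H(\hat W)-H(Q(W))\to0$. For SGD with fixed parameters and $\tau\geq1$, we have $H(\hat W_\tau)-H(Q(W_\tau))\to0$. Equations (15) and (18) hold.*

*Proof.* Let $W^{[p]}$ be the device's value just before its final rounding. We verify the hypotheses of Lemma D.2(b).

*a) Size of the perturbation.* Using Cramer's rule for the linear solve, each device performs finitely many additions, subtractions, multiplications, divisions and roundings. The real-arithmetic value $t$ of each intermediate quantity is a rational function of the data. No divisor or output coordinate vanishes identically.

A nonconstant polynomial $g$ in a nondegenerate Gaussian vector satisfies $P(|g|\le\epsilon)\le C_g\epsilon^{1/\deg g}$ [17]. So every nonzero rational function $t$ of the data has $\mathbb E|\log|t||<\infty$. Also, by (6),
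$$|Q(x)-x|\le2u(1+x^2)\quad\text{for all real }x,\tag{33}$$
including overflow and underflow.

By induction, each computed value $\bar t$ satisfies $|\bar t-t|\le\Lambda_tu$ whenever $\Lambda_tu\le1$, for some $\Lambda_t\ge1$ that does not depend on $p$ and has $\mathbb E\log\Lambda_t<\infty$. Indeed, suppose $\Lambda$ works for the operands $t',t''$. Then $C\Lambda(1+|t'|+|t''|)^2$ works for a sum, difference, product or rounding. For the quotient $t'/t''$, multiply this by $1+|t''|^{-2}$. Finally, multiplying by $2(1+\max_j|W_j|^{-1})$ gives (30).

*b) The density condition for least squares.* Let $Z$ be the data and write $W=F(Z)$. Let $v$ list the coordinates of $Z$ and the distinct quadratic monomials occurring in $S$ and $b$.

The derivative $DF$ has rank $d$ almost everywhere, as its derivative in the labels already does. Scaling all the data leaves $F$ unchanged, so $DF(z)z=0$. For $k\ne0$, write $k^Tv=g_1+g_2$ with $g_i$ homogeneous of degree $i$. Its derivative in the direction $z$ is $g_1(z)+2g_2(z)$, a nonzero polynomial. So $(F,k^Tv)$ has a surjective derivative almost everywhere. Such a map sends a law with a density to a law with a density. Lemma D.3 therefore applies.

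*c) Expansion of the rounding errors.* Consider the real-arithmetic values $t$ of all inputs, products and partial sums. Given $\epsilon$, choose a power of two $M$ so that all $|t|<M/2$ with probability at least $1-\epsilon$. Off this set, put $\mathcal E=0$.

Each $t$ is a sum of entries of $v$, so $t/u\bmod M$ is the corresponding sum $\theta_t$ of coordinates of $\Theta_p$. The number $a_t=\delta(t)/u$ does not depend on $p$ and is locally constant for almost every $z$. Moreover $M/a_t$ is an integer. Let $e_t(\theta)$ be the signed displacement from $\theta$ to the nearest multiple of $a_t$, with ties resolved in the direction of the sign of $t$. Define recursively
$$\mathcal E_t=\ell_t+e_t(\theta_t+\ell_t),\qquad\ell_t=\begin{cases}0&t\text{ an input},\\t'\mathcal E_{t''}+t''\mathcal E_{t'}&t=t't'',\\\mathcal E_{t'}+\mathcal E_{t''}&t=t'+t''.\end{cases}$$

We claim that $\mathcal E_t$ is almost everywhere continuous, and that on the chosen set $\bar t=t+u\mathcal E_t(Z,\Theta_p)$ except with probability $o(1)$. Almost surely $t\notin\mathcal P$. So, except with probability $o(1)$, the value being rounded lies in the binade of $t$ and inside the exponent range. There are three cases.

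- For an input, the claim is immediate.
- For a product of two inputs, the value being rounded is $t+u\ell_t+u^2\mathcal E_{t'}\mathcal E_{t''}$. The coordinate $\theta_t$ does not occur in $\ell_t$, so $\theta_t+\ell_t$ is almost never a tie. This gives continuity. By Lemma D.3(a), the $u^2$ term changes the rounding with probability $o(1)$.
- For a sum, the value being rounded is exactly $t+u\ell_t$. Each of $\theta_{t'}+\mathcal E_{t'}$ and $\theta_{t''}+\mathcal E_{t''}$ is almost everywhere continuous and locally takes values in a finite set. Their sum $\theta_t+\ell_t$ is thus locally constant almost everywhere. This gives continuity even when ties have positive probability.

A first-order Taylor expansion now gives (31). For the correctly rounded device, $\mathcal E$ is $DF(z)$ applied to the vector of input errors $\mathcal E_t$. For the rounded-arithmetic device, $\mathcal E=S^{-1}(\mathcal E_b-\mathcal E_SW)$. Lemmas D.3 and D.2 prove the least-squares claim.

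*d) SGD.* Consider one update $F$. Let $v=Z$ consist of the batch and the ideal iterate $a=W_k$, omitting $a$ when $k=0$. Inductively, $Z$ has a density.

Let $(x,y)$ be one sample of the batch, and put $\rho=y-x^Ta$, which is almost surely nonzero. The components of $DF^T\lambda$ along this sample are
$$c_x=\tfrac\eta B\big(\rho\lambda-(\lambda^Tx)a\big),\qquad c_y=\tfrac\eta B\lambda^Tx.$$
They both vanish only if $\lambda=0$, so $DF$ has rank $d$. They also satisfy
$$c_x^Tx+c_y(2a^Tx-y)=0.$$
For a fixed $(c_x,c_y)\ne0$, this equation has probability zero. So any fixed nonzero vector almost surely lies outside the row space of $DF$. This is the density condition of Lemma D.3, and it also shows that $W_{k+1}$ has a density.

The input case of step (c) gives (31), so $d_{TV}(Q(F(Q(Z))),Q(W_{k+1}))\to0$. The batch is independent of the past, and therefore
$$d_{TV}(\hat W_{k+1},Q(W_{k+1}))\le d_{TV}(\hat W_k,Q(W_k))+o(1),$$
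with the first term on the right absent when $k=0$. Induction and Lemma D.2 prove the SGD claim.

*e) The costs.* We check that $h(W_\tau)$ is finite. Finite second moments bound it above. For a lower bound, condition on the residual $\rho$ of the last sample and on all other samples. With $a=W_{\tau-1}$, the iterate $W_\tau$ is then Gaussian with covariance determinant
$$\frac{(\eta\rho/B)^{2d}\det\Sigma}{1+(w-a)^T\Sigma(w-a)/\sigma_\xi^2}.$$
Its logarithm is integrable by step (a), and conditioning does not increase entropy. For least squares, $h(W)$ is finite by Lemma E.1 below. Now (4), Theorem B.3 and Lemma D.1 give (15) and (18). ∎

## Appendix E: The Least-Squares Output at Every Sample Size

The following multivariate Student law is classical. Its case $d=1$ appears in [3].

**Lemma E.1 (Distribution of the fit).** *For $\sigma_\xi>0$ and $n\ge d$, the density of $W$ at $w+z$ is*
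$$f(w+z)=\frac{\Gamma(\frac{n+1}2)\sqrt{\det\Sigma}}{\pi^{d/2}\sigma_\xi^d\,\Gamma(\frac\nu2)}\Big(1+\frac{z^T\Sigma z}{\sigma_\xi^2}\Big)^{-(n+1)/2}.$$
*At $z=W-w$, the variable $\zeta=z^T\Sigma z/(\sigma_\xi^2+z^T\Sigma z)$ has law $\mathrm{Beta}(d/2,\nu/2)$. Equation (16) holds.*

*Proof.* Given the features, $W-w\sim\mathcal N(0,\sigma_\xi^2S^{-1})$. The Wishart density of $S$ is proportional to $(\det S)^{(n-d-1)/2}e^{-\operatorname{tr}(\Sigma^{-1}S)/2}$ [18]. Integrating over $S$ gives a density proportional to $\det(\Sigma^{-1}+zz^T/\sigma_\xi^2)^{-(n+1)/2}$, which has the stated form. Polar coordinates give the normalization and the law of $\zeta$. Finally, $-\mathbb E\ln(1-\zeta)=\psi(\frac{n+1}2)-\psi(\frac\nu2)$ gives (16). ∎

**Theorem E.2 (Uniformity in the sample size).** *Suppose no coordinate of $w$ is zero. For the correctly rounded device,*
$$H(\hat W)=d\log\max(1,2^p\sigma_\xi/\sqrt n)+O(1),$$
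*uniformly over $n\ge d$, $0\le\sigma_\xi\le\sigma_0$ and formats satisfying (6). Hence (17) holds.*

*Proof.* Put $t=\sigma_\xi/\sqrt n$ and write $W=w+t\,\Xi$, where $\Xi\sim\mathcal N(0,nS^{-1})$ given the features. Let $\mu=1+\frac1n\sum_i\|(X^{(i)},Y^{(i)})\|^4$.

Each of $\mu$, $\|nS^{-1}\|$, $\|\Xi\|$ and $|W_j|^{-1}$ satisfies $\mathbb E\log(1+\cdot)=O(1)$:

- For $\mu$, use Jensen's inequality.
- For $\|nS^{-1}\|$ and $\|\Xi\|$, use $\mathbb ES^{-1}=\Sigma^{-1}/(n-d-1)$ when $n\ge d+2$ [18]. The two remaining values of $n$ are covered by step (a) of Theorem D.4.
- For $|W_j|^{-1}$, note that a normal density with mean $w_j$ is at most $C/|w_j|$ on $[-|w_j|/2,|w_j|/2]$, whatever its variance.

By (33), rounding the data changes $S/n$ and $b/n$ by $O(u\mu)$. The Neumann series for the perturbed inverse then gives (30) with
$$\Lambda=C\mu\,(1+\|nS^{-1}\|)(1+\|W\|)\big(1+\max_j|W_j|^{-1}\big).$$
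Lemma D.2(a) shows that $H(\hat W)=H(Q(W))+O(1)$.

If $t\le u$, apply Lemma D.2(a) again, viewing $W$ as a perturbation of the constant $w$ with $\Lambda=C(1+\|\Xi\|)$. This gives $H(Q(W))=O(1)$.

If $t>u$, apply (21). By Lemma E.1, $\mathbb E\zeta=O(1/n)$ and $\mathbb E\zeta^2=O(1/n^2)$, so
$$\sum_j\mathbb E(W_j\partial_j\ln f(W))^2\le Cn^2\big(\mathbb E\zeta/\sigma_\xi^2+\mathbb E\zeta^2\big)=O(t^{-2}+1).$$
The right side of (21) is thus $O(1)$. Since $\mathbb E|\log|W_j||=O(1)$, (20) gives $\varepsilon_E(W)=O(1)$, and (5) gives $\mathbb E\log\Delta(W_j)=-p+O(1)$. Stirling's formula in (16) gives $h(W)=d\log t+O(1)$. Hence $H(Q(W))=d\log(t/u)+O(1)$.

Combining the two cases with (4) and Theorem C.2 proves (17). ∎
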